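# Exact Worst-Case Step Counts of a Finite Iterative Algorithm for Quaternion Matrix Equations over the Generalized $(P,Q)$-Reflexive Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, an algorithm of Li and Wang solves a consistent quaternion matrix equation $\sum_{l=1}^u A_lXB_l+\sum_{s=1}^v C_sX^TD_s=F$, with $X=PXQ$ of order $n$ and $F$ of size $p\times q$, in at most $4pq$ steps. Assuming $n\ge 2\max(p,q)$, we determine the worst-case number of steps for all $u,v,p,q$. It is $4pq$, except for $AXB=F$ with $\min(p,q)\le3$, where it is $pq$ or $2pq$. For every $(u,v)\ne(1,0)$, including the single term $CX^TD$, the Chebyshev bound is the exact worst-case error for every condition number and every step $k<4pq$. For these $(u,v)$, either the residual norms or the decreasing error norms can also be prescribed for all $4pq$ steps. Both statements fail for $AXB=F$. If $p\le q$ and $n\ge8q$, the two sequences can be prescribed together on $CX^TD=F$ for runs of up to $4p(q-1)-p(p-1)/2$ steps.

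## 1. Introduction and Notations

Iterations that terminate after finitely many steps are a standard tool for constrained matrix equations. Peng et al. [1] gave one for symmetric solutions of $AXB=C$, Wang et al. [2] treated a transposed unknown, and Dehghan and Hajarian [3] treated reflexive solutions. Li and Wang [4] extended the method to the quaternion equation

$$\sum_{l=1}^u A_lXB_l+\sum_{s=1}^v C_sX^TD_s=F,\qquad X=PXQ. \tag{1}$$

Here $A_l,C_s\in\mathbb H^{p\times n}$, $B_l,D_s\in\mathbb H^{n\times q}$, and $P,Q\in\mathbb H^{n\times n}$ are generalized reflections, that is, Hermitian involutions. We call $(u,v)$ the *type* of (1), and assume $u+v\ge1$. Li and Wang proved termination within $4pq$ steps, the real dimension of $\mathbb H^{p\times q}$.

Their algorithm is a conjugate gradient method, whose limits are well understood for unstructured systems. Meinardus [5] showed that the Chebyshev error bound can be attained at the penultimate step. R.-C. Li [6] showed that these examples stay within a factor $\sqrt2$ of the bound at earlier steps. Hestenes and Stiefel [7] prescribed the residual norms, and Meurant [8] prescribed residual and error norms together. Recently, Dereziński et al. [9] proved lower bounds for all randomized matrix-vector algorithms.

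These results choose the coefficient matrix freely, so they do not apply to (1) with a fixed number of terms. Such structure can lower the step count. For example, conjugate gradients solve a positive definite Lyapunov equation of order $n$ in at most $n(n+1)/2$ steps, although there are $n^2$ unknowns [10]. We know of no matching lower bounds for (1), and so we consider two problems.

**Problem 1.** For given type and sizes, find the largest number of steps taken by the algorithm of [4]. How large can the error be before it terminates?

**Problem 2.** For which types can the residual norms, or the error norms, be prescribed for all $4pq$ steps?

For $n\ge2\max(p,q)$, Theorem 12 gives the exact step count for every type, Theorem 8 gives the exact worst-case error for every type except $(1,0)$, and Theorem 16 solves Problem 2. Theorem 18 prescribes both sequences together for somewhat shorter runs.

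The results separate $AXB=F$ from $CX^TD=F$, although over $\mathbb C$ these are the same problem up to renaming. The separation comes from the known fact that a quaternion matrix of rank one can have an invertible transpose [11].

The quaternion units are written $\mathbf i,\mathbf j,\mathbf k$, and $A^T$ and $A^H$ denote the transpose and conjugate transpose. Matrix spaces are real inner product spaces with $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(B^HA)$ and norm $\|\cdot\|$. Spans, adjoints and eigenvalues of operators are taken over $\mathbb R$, and $\|\cdot\|_2$ is the operator norm. The matrix units are $E_{ab}$, and $T_k$ is the Chebyshev polynomial of degree $k$. All arithmetic is exact.

## 2. Preliminaries

Let $\mathcal L$ be the left side of (1), regarded as an operator on $\{X:X=PXQ\}$. With $\Pi(X)=(X+PXQ)/2$, its adjoint is

$$\mathcal L^*(R)=\Pi\Big(\sum_l A_l^HRB_l^H+\sum_s(C_s^HRD_s^H)^T\Big).$$

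Put $\mathcal M=\mathcal L\mathcal L^*$. The *condition number* of (1) is the ratio of the largest to the smallest nonzero singular value of $\mathcal L$. We always assume that (1) is consistent and $F\ne0$, and denote its least norm solution by $\widehat X$.

We start the algorithm at zero and number the iterates from zero. Any other start amounts to replacing $F$ by the initial residual.

*Algorithm 3* (see [4]). Set $X(0)=0$, $R(0)=F$ and $S(0)=\mathcal L^*F$. While $R(k)\ne0$, compute

$$\begin{aligned}
X(k+1)&=X(k)+\frac{\|R(k)\|^2}{\|S(k)\|^2}S(k),\qquad R(k+1)=F-\mathcal LX(k+1),\\
S(k+1)&=\mathcal L^*R(k+1)+\frac{\|R(k+1)\|^2}{\|R(k)\|^2}S(k).
\end{aligned}$$

Write $e_k=\|\widehat X-X(k)\|/\|\widehat X\|$, with $e_k=0$ after termination. Algorithm 3 is Craig's method [12], that is, conjugate gradients for $\mathcal MY=F$ with $X=\mathcal L^*Y$. It therefore has the following standard properties.

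**Lemma 4** (see [7, 13]).

*(a) The number $N$ of steps is the number of eigenspaces of $\mathcal M$ on which $F$ has a nonzero projection, and $X(N)=\widehat X$.*

*(b) For $k\le N$, $X(k)$ is the point nearest to $\widehat X$ in*
$$\mathcal K_k=\mathcal L^*\operatorname{span}\{F,\mathcal MF,\dots,\mathcal M^{k-1}F\}.$$
*The residual $R(k)$ is the only matrix $f(\mathcal M)F$, with $f$ a polynomial of degree at most $k$ and $f(0)=1$, that is orthogonal to $F,\dots,\mathcal M^{k-1}F$.*

*(c) The residuals are mutually orthogonal, and so are the increments $X(k)-X(k-1)$.*

*(d) If the condition number is at most $\kappa$, where $\kappa>1$, then*
$$e_k\le\beta_k(\kappa):=T_k\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)^{-1}=\Big[\cosh\Big(k\ln\frac{\kappa+1}{\kappa-1}\Big)\Big]^{-1}.$$

**Definition 5.** The *history* of a run of $N$ steps is the pair of positive vectors $(\rho,\zeta)$ given by $\rho_k=\|R(k-1)\|$ and $\zeta_k=\|X(k)-X(k-1)\|$ for $1\le k\le N$.

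We have $\|\widehat X-X(k)\|^2=\sum_{l>k}\zeta_l^2$. Thus prescribing $\zeta$ is the same as prescribing a strictly decreasing sequence of error norms that ends in zero.

Let $\Delta$ have entries $1$ on the diagonal, $-1$ on the subdiagonal and $0$ elsewhere. For positive $\rho,\zeta\in\mathbb R^N$, put

$$L=\operatorname{diag}(\rho)\,\Delta\,\operatorname{diag}(\zeta)^{-1},\qquad J(\rho,\zeta)=LL^T. \tag{2}$$

The matrix $J$ is positive definite and tridiagonal with nonzero subdiagonal entries, so it has $N$ distinct eigenvalues. We use the classical link between conjugate gradients and Jacobi matrices in the following form.

**Lemma 6.** *For a given $\mathcal L$, some consistent $F$ produces the history $(\rho,\zeta)$ if and only if every eigenvalue of $J(\rho,\zeta)$ is an eigenvalue of $\mathcal M$.*

*Proof.* Given such a run, the families $U_k=R(k-1)/\rho_k$ and $V_k=(X(k)-X(k-1))/\zeta_k$ are orthonormal. They satisfy

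$$\zeta_k\mathcal LV_k=\rho_kU_k-\rho_{k+1}U_{k+1}, \tag{3}$$

where the last term is absent for $k=N$. The recurrence for $S(k)$ shows that $\mathcal L^*$ maps $\operatorname{span}\{U_k\}$ into $\operatorname{span}\{V_k\}$. Hence $\operatorname{span}\{U_k\}$ is invariant under $\mathcal M$, which has the matrix $LL^T$ there.

Conversely, the spectral inclusion gives orthonormal $U_1,\dots,U_N$ spanning an invariant subspace on which $\mathcal M$ has the matrix $J$. Set $F=\rho_1U_1$ and $V_k=\sum_l(L^{-1})_{kl}\mathcal L^*U_l$. The $V_k$ are orthonormal and satisfy (3), and $\mathcal K_k=\operatorname{span}\{V_1,\dots,V_k\}$. Summing (3) gives $\widehat X=\sum_l\zeta_lV_l$. By Lemma 4(b), $X(k)=\sum_{l\le k}\zeta_lV_l$, and (3) gives the required residuals. $\square$

## 3. Extremal Equations for Problem 1

We first construct a family of spectra available to every type other than $(1,0)$.

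**Lemma 7.** *Let $(u,v)\ne(1,0)$, $n\ge2\max(p,q)$ and $0\le\gamma<1$. Let $h_a,g_b>0$ and $\theta_a,\phi_b\in\mathbb R$ for $1\le a\le p$ and $1\le b\le q$. There is an operator $\mathcal L$ of type $(u,v)$ for which the $4pq$ eigenvalues of $\mathcal M$ are*

$$h_ag_b\big(1\pm\gamma\cos(\theta_a\pm\phi_b)\big), \tag{4}$$

*with independent signs.*

*Proof.* Define an operator on $\mathbb H$ by

$$\Gamma_{\theta,\phi}(r)=\cos\theta\cos\phi\;\mathbf ir\mathbf i+\sin\theta\sin\phi\;\mathbf jr\mathbf j.$$

It has the eigenvectors $1,\mathbf i,\mathbf j,\mathbf k$, with eigenvalues $-\cos(\theta-\phi)$, $-\cos(\theta+\phi)$, $\cos(\theta+\phi)$, $\cos(\theta-\phi)$. It suffices to arrange that

$$\mathcal M(R)_{ab}=h_ag_b\,(I+\gamma\Gamma_{\theta_a,\phi_b})(R_{ab}). \tag{5}$$

Since further terms may be set to zero, we need only treat the types $(0,1)$ and $(2,0)$.

*Type $(0,1)$.* Start with $p=q=1$ and $n=2$. Let $c=(1,\mathbf i)$, $d=(1,\mathbf j)^T$ and

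$$\omega(Y)=cY^Td=y_{11}+\mathbf iy_{12}+y_{21}\mathbf j+\mathbf iy_{22}\mathbf j.$$

The adjoint of $\omega$ on $\mathbb H^{2\times2}$ satisfies

$$\omega^*(r)=\begin{bmatrix}r&-\mathbf ir\\-r\mathbf j&\mathbf ir\mathbf j\end{bmatrix},\qquad \omega\omega^*=4I.$$

Put $Z=\operatorname{diag}(1,-1)$, $\Omega=E_{12}-E_{21}$ and

$$Y_1=\omega^*(r)Z=\begin{bmatrix}r&\mathbf ir\\-r\mathbf j&-\mathbf ir\mathbf j\end{bmatrix},\qquad
Y_2=\omega^*(r)\,\mathbf i\Omega=\begin{bmatrix}\mathbf ir\mathbf i&r\mathbf i\\\mathbf ir\mathbf k&r\mathbf k\end{bmatrix}.$$

For every $\mu\in\mathbb H$, direct multiplication gives

$$\begin{aligned}
\omega(ZY_1)&=0,&\qquad \omega(\mu\Omega Y_1)&=-2(\mu+\mathbf i\mu\mathbf i)r\mathbf j,\\
\omega(ZY_2)&=4\,\mathbf ir\mathbf i,&\omega(\mu\Omega Y_2)&=0.
\end{aligned} \tag{6}$$

Take $\mu=\sqrt{1-\gamma^2}\,\mathbf i+\gamma\sin\phi\,\mathbf j$, so that $\mu+\mathbf i\mu\mathbf i=2\gamma\sin\phi\,\mathbf j$. The matrices

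$$P_\phi=\gamma\cos\phi\,Z+\mu\Omega,\qquad Q_\theta=\cos\theta\,\mathbf i\Omega-\sin\theta\,Z$$

are Hermitian involutions, and (6) gives $\omega(P_\phi\,\omega^*(r)\,Q_\theta)=4\gamma\Gamma_{\theta,\phi}(r)$. Hence $\omega\Pi\omega^*=2(I+\gamma\Gamma_{\theta,\phi})$.

For general sizes, take

$$C=\Big[\bigoplus_a\sqrt{h_a}\,c,\ \ 0\Big],\quad
D=\begin{bmatrix}\bigoplus_b\sqrt{g_b/2}\;d\\0\end{bmatrix},\quad
P=\bigoplus_bP_{\phi_b}\oplus I,\quad Q=\bigoplus_aQ_{\theta_a}\oplus I.$$

The $(a,b)$ entry of $CX^TD$ involves only the $2\times2$ block of $X$ in position $(b,a)$, and $\Pi$ acts on each block separately. This proves (5).

*Type $(2,0)$.* Write $\gamma=2\tau/(1+\tau^2)$. For $p=q=1$ and $P=Q=Z$, the reflexive matrices are $X=\operatorname{diag}(x,y)$. Take

$$\begin{aligned}
\mathcal L(X)&=(\cos\theta,\sin\theta)\,X\,(1,1)^T+\tau\,(\mathbf i,\mathbf j)\,X\,(\mathbf i\cos\phi,\mathbf j\sin\phi)^T\\
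&=(\cos\theta\;x+\tau\cos\phi\;\mathbf ix\mathbf i)+(\sin\theta\;y+\tau\sin\phi\;\mathbf jy\mathbf j).
\end{aligned}$$

The maps $x\mapsto\mathbf ix\mathbf i$ and $y\mapsto\mathbf jy\mathbf j$ are self-adjoint involutions, so $\mathcal M=(1+\tau^2)(I+\gamma\Gamma_{\theta,\phi})$. The left factors involve only $\theta$ and the right factors only $\phi$. Scale them by $\sqrt{h_a}$ and $\sqrt{g_b/(1+\tau^2)}$, respectively, and form direct sums as before. This again gives (5). $\square$

Lemma 7 lets us realize the spectra used in [5, 6] with one or two terms and with no loss of dimension.

**Theorem 8.** *Let $(u,v)\ne(1,0)$, $n\ge2\max(p,q)$, $\kappa>1$ and $1\le m\le4pq-1$. There is an equation (1), with $\mathcal L$ surjective and condition number $\kappa$, on which Algorithm 3 takes $m+1$ steps and*

$$e_m=\beta_m(\kappa),\qquad e_k\ge\beta_k(\kappa)/\sqrt2\quad(0\le k\le m).$$

*Consequently, over equations of this type and size with condition number at most $\kappa$,*

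$$\max e_k=\begin{cases}\beta_k(\kappa),&k<4pq,\\0,&k\ge4pq.\end{cases}$$

*Proof.* In Lemma 7, take $h_a=g_b=1$, $\gamma=(\kappa^2-1)/(\kappa^2+1)$ and

$$\theta_a=\Big((2a-1)q-\frac12\Big)\frac\pi m,\qquad \phi_b=\Big(b-\frac12\Big)\frac\pi m.$$

The angles $\theta_a\pm\phi_b$ are exactly $j\pi/m$ for $0\le j\le2pq-1$. Since $\lfloor m/2\rfloor\le2pq-1$, the distinct eigenvalues of $\mathcal M$ are

$$\lambda_j=1-\gamma x_j,\qquad x_j=\cos(j\pi/m),\quad 0\le j\le m.$$

Thus $\mathcal L$ is surjective and has condition number $\kappa$.

Choose $F$ whose projections on the eigenspaces have squared norms $w_0=w_m=1/2$ and $w_j=1$ otherwise. The run has $m+1$ steps. For every integer $l$,

$$\sum_{j=0}^mw_j\cos\frac{lj\pi}m=\begin{cases}m,&2m\mid l,\\0,&\text{otherwise}.\end{cases} \tag{7}$$

Hence $T_0,\dots,T_m$ are orthogonal for the nodes $x_j$ and weights $w_j$. By Lemma 4(b), $R(k)=\beta_kT_k((I-\mathcal M)/\gamma)F$ for $k\le m$. Since $\|\widehat X-X(k)\|^2=\langle R(k),\mathcal M^{-1}R(k)\rangle$, we obtain

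$$e_k^2=\beta_k^2\,\frac{\sum_jw_jT_k(x_j)^2/\lambda_j}{\sum_jw_j/\lambda_j}.$$

For $k=m$ the quotient equals $1$. In general, $T_k^2=(1+T_{2k})/2$ and $1/\lambda_j=\sum_{l\ge0}\gamma^lx_j^l$. Each polynomial $x^lT_{2k}(x)$ is a nonnegative combination of Chebyshev polynomials, so (7) gives $\sum_jw_jT_{2k}(x_j)/\lambda_j\ge0$. The quotient is therefore at least $1/2$. The last assertion now follows from Lemma 4(a) and (d). $\square$

*Remark 9.* Under the assumptions of Theorem 8, the worst-case number of steps needed to reach $e_k\le\epsilon$, where $0<\epsilon<1$, is exactly

$$\min\left\{4pq,\ \left\lceil\frac{\operatorname{arcosh}(1/\epsilon)}{\ln((\kappa+1)/(\kappa-1))}\right\rceil\right\}.$$

By Lemma 4(b), no method whose $k$th iterate lies in $\mathcal K_k$ can do better. This includes LSQR and gradient iterations with arbitrary real step sizes.

Nor can the condition number of these equations be reduced by multiplying them by invertible matrices $U$ on the left and $V$ on the right. Indeed $\theta_1=\phi_q$, so $E_{1q}$ and $E_{1q}\mathbf k$ are eigenvectors of $\mathcal M$ for $1-\gamma$ and $1+\gamma$. The matrices $U^{-H}E_{1q}V^{-H}$ and $U^{-H}E_{1q}\mathbf kV^{-H}$ have equal norms, and their images under the new adjoint have norms in the ratio $1:\kappa$.

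We turn to the remaining equation $AXB=F$.

**Lemma 10.** *For type $(1,0)$,*

$$\mathcal M(R)=H_1RK_1+H_2RK_2 \tag{8}$$

*with Hermitian positive semidefinite $H_1,H_2\in\mathbb H^{p\times p}$ and $K_1,K_2\in\mathbb H^{q\times q}$. If $n\ge2\max(p,q)$, every such quadruple arises with $P=I_p\oplus(-I)$ and $Q=I_q\oplus(-I)$.*

*Proof.* Put $P_\pm=(I\pm P)/2$ and $Q_\pm=(I\pm Q)/2$. Then $\Pi(X)=P_+XQ_++P_-XQ_-$, which gives (8) with $H_{1,2}=AP_\pm A^H$ and $K_{1,2}=B^HQ_\pm B$. For the converse, take $A=[H_1^{1/2},H_2^{1/2},0]$ and $B^H=[K_1^{1/2},K_2^{1/2},0]$. $\square$

**Lemma 11.** *Let $\nu=1$ if $\min(p,q)\le2$, $\nu=2$ if $\min(p,q)=3$, and $\nu=4$ otherwise. For Hermitian coefficients, the operator (8) has at most $\nu pq$ distinct eigenvalues. Some positive definite quadruple attains this number.*

*Proof.* By applying $R\mapsto R^H$, we may assume $p\le q$.

A unitary similarity makes $H_1$ real diagonal [11], and a further diagonal unitary similarity makes the first row of $H_2$ real. If $p\le2$, both matrices are now real, so $\mathcal M$ commutes with left multiplication by every quaternion. If $p=3$, all their entries lie in a subfield isomorphic to $\mathbb C$ containing $(H_2)_{23}$, and $\mathcal M$ commutes with left multiplication by this subfield. The real dimensions of the eigenspaces are thus multiples of $4$ or of $2$, respectively. This proves the upper bound.

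A self-adjoint operator has at least $N$ distinct eigenvalues exactly when the Gram determinant of its powers $0,\dots,N-1$ is nonzero. This determinant is a polynomial in its entries. Positive definite quadruples form an open set, so it suffices to attain $\nu pq$ with a Hermitian quadruple.

Take $H_1=\operatorname{diag}(h_a)$ and $K_1=\operatorname{diag}(g_b)$ with positive entries and distinct products $h_ag_b$. For $\nu=1$, take $H_2=0$. Otherwise consider

$$\mathcal M_\epsilon(R)=H_1RK_1+\epsilon HRK,$$

where $H$ and $K$ are Hermitian with zero diagonals.

Fix a position $(a,b)$ and put $\lambda_0=h_ag_b$. Let $\lambda$ be near $\lambda_0$ and let $\epsilon$ be small. By a Neumann series, the Schur complement of $\mathcal M_\epsilon-\lambda I$ on the four-dimensional space $E_{ab}\mathbb H$ is

$$\big(\lambda_0-\lambda+\epsilon^2f(\lambda)\big)I+\epsilon^3\mathcal Z_\lambda+O(\epsilon^4), \tag{9}$$

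uniformly in $\lambda$. Here

$$f(\lambda)=\sum_{s,t}\frac{|H_{as}|^2|K_{tb}|^2}{\lambda-h_sg_t},\qquad
\mathcal Z_\lambda(r)=\sum_{s,s',t,t'}\frac{\xi_{ss'}\,r\,\eta_{tt'}}{(\lambda-h_sg_t)(\lambda-h_{s'}g_{t'})},$$

where $s,s'\ne a$, $t,t'\ne b$, $\xi_{ss'}=H_{as}H_{ss'}H_{s'a}$ and $\eta_{tt'}=K_{bt'}K_{t't}K_{tb}$.

Interchanging the two indices conjugates $\xi_{ss'}$, and likewise $\eta_{tt'}$. With $c_{st}=1/(\lambda_0-h_sg_t)$, grouping the terms in fours therefore gives

$$\mathcal Z_{\lambda_0}(r)=z_0r+2\sum_{s<s',\,t<t'}(c_{st}c_{s't'}-c_{st'}c_{s't})\,\operatorname{Im}(\xi_{ss'})\,r\,\operatorname{Im}(\eta_{tt'}) \tag{10}$$

for some real $z_0$. Up to column scaling, $(c_{st})$ is the Cauchy matrix with entries $1/(\lambda_0/g_t-h_s)$. All its square minors are therefore nonzero.

We claim that (10) has at least $\nu$ distinct eigenvalues for some $H,K$. Select two indices $s\ne a$ and two indices $t\ne b$ if $\nu=2$, and three of each if $\nu=4$. Set $H_{as}=K_{tb}=1$ for the selected indices. Then the corresponding $\xi_{ss'}=H_{ss'}$ and $\eta_{tt'}=K_{t't}$, for $s<s'$ and $t<t'$, can be chosen freely. Complete $H$ and $K$ to Hermitian matrices, with all other entries zero.

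- If $\nu=2$, choose $\xi=\eta=\mathbf i$. Then (10) is $z_0r+z_1\mathbf ir\mathbf i$ with $z_1\ne0$, and it has two eigenvalues.
- If $\nu=4$, let the three $\xi$'s be $\mathbf i,\mathbf j,\mathbf k$. The $2\times2$ minors of an invertible $3\times3$ matrix form an invertible matrix. We can thus choose the $\eta$'s so that (10) is $z_0r+\mathbf ir\mathbf i+2\,\mathbf jr\mathbf j$. Its eigenvalues $z_0\pm1\pm2$ are distinct.

For each position, the property in the claim is the nonvanishing of a nonzero polynomial in the real coordinates of $(H,K)$. Hence a single pair $(H,K)$ has it at all $pq$ positions. Fix such a pair.

Substitute $\lambda=\lambda_0+\epsilon^2f(\lambda_0)+\epsilon^3z$ in (9) and divide by $\epsilon^3$. The resulting self-adjoint operator tends to $\mathcal Z_{\lambda_0}-zI$, uniformly for bounded real $z$. Choose disjoint intervals centered at the distinct eigenvalues of $\mathcal Z_{\lambda_0}$. For small $\epsilon>0$, one of the ordered eigenvalues of (9) changes sign as $z$ crosses each interval, so (9) is singular somewhere in it. Thus $\mathcal M_\epsilon$ has at least $\nu$ distinct eigenvalues near each of the $pq$ numbers $h_ag_b$. $\square$

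**Theorem 12.** *Let $n\ge2\max(p,q)$. The largest number of steps of Algorithm 3 on a consistent equation of type $(u,v)$ is*

$$N_{\max}=\begin{cases}pq,&(u,v)=(1,0)\text{ and }\min(p,q)\le2,\\2pq,&(u,v)=(1,0)\text{ and }\min(p,q)=3,\\4pq,&\text{otherwise}.\end{cases}$$

*For suitable fixed $P$ and $Q$, exactly $N_{\max}$ steps are taken for almost all coefficient matrices and right-hand sides.*

*Proof.* The value follows from Lemma 4(a), together with Theorem 8 for $m=4pq-1$ or with Lemmas 10 and 11. In both extremal constructions $\mathcal M$ is invertible. Fix their $P$ and $Q$. The product of $\det\mathcal M$ and the Gram determinant of $F,\mathcal MF,\dots,\mathcal M^{N_{\max}-1}F$ is then a nonzero polynomial in the remaining data. Wherever it is nonzero, the equation is consistent and requires $N_{\max}$ steps. $\square$

*Remark 13.* If $P$ and $Q$ are real, then $X=PXQ$ is equivalent to $X^T=QX^TP$, and type $(0,1)$ reduces to type $(1,0)$. The difference between the two types is due to the failure of $(PXQ)^T=Q^TX^TP^T$ over $\mathbb H$.

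## 4. The Solution of Problem 2

Prescribing only one of $\rho$ and $\zeta$ leaves a diagonal scaling free in (2). We use it to reach a spectrum of the form (4). The graded scaling below follows an idea of Fisher and Fuller [14]. It must be modified because, in each quadruple (4), the two largest numbers differ by a factor of at most $2$. Put

$$\Sigma_\delta=\{1+\delta,\ 1+\delta^2,\ \delta,\ \delta^2\}.$$

**Lemma 14.** *Let $G$ be a real positive definite tridiagonal matrix of order $4m$. There are $\delta,t\in(0,1)$ and a positive diagonal matrix $\Lambda$ such that $\Lambda G$ has the $4m$ distinct eigenvalues $t^j\mu$, where $0\le j<m$ and $\mu\in\Sigma_\delta$.*

*Proof.* First let $m=1$. We show that, for all sufficiently small $\delta>0$, the four equations

$$\det(\mu I-\Lambda G)=0,\qquad\mu\in\Sigma_\delta, \tag{11}$$

have a positive solution $\Lambda=\operatorname{diag}(d_1,\dots,d_4)$ at which their Jacobian is nonsingular.

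By rescaling $\Lambda$, we may assume that $G$ has unit diagonal. Let $c_1,c_2,c_3$ be the squares of its subdiagonal entries. Then $c_1<1$ and $\det G=(1-c_1)(1-c_3)-c_2>0$. The characteristic polynomial of $\Lambda G$ is

$$\begin{aligned}
\chi(\lambda)={}&\big[(\lambda-d_1)(\lambda-d_2)-c_1d_1d_2\big]\big[(\lambda-d_3)(\lambda-d_4)-c_3d_3d_4\big]\\
&-c_2d_2d_3(\lambda-d_1)(\lambda-d_4).
\end{aligned}$$

Substitute

$$d_1=1+\delta(z_1-c_1z_2),\quad d_2=\delta z_2,\quad d_3=\delta^2z_3,\quad d_4=1+\delta z_4.$$

The quantities $\delta^{-2}\chi(1+\delta)$, $\delta^{-2}\chi(1+\delta^2)$, $\delta^{-2}\chi(\delta)$ and $\delta^{-3}\chi(\delta^2)$ are polynomials in $(z,\delta)$. At $\delta=0$ they equal

$$(1-z_1)(1-z_4),\qquad z_1z_4,\qquad 1-(1-c_1)z_2,\qquad z_2(z_3\det G-1+c_1).$$

These vanish at $z=\big(1,\ (1-c_1)^{-1},\ (1-c_1)/\det G,\ 0\big)$. Their differentials there are nonzero multiples of $dz_1,dz_4,dz_2,dz_3$, respectively. The implicit function theorem proves the assertion about (11).

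For general $m$, partition $G$ into blocks of order four, and let $G_0,\dots,G_{m-1}$ be the pivots of block Gaussian elimination. Each pivot is positive definite. It is also tridiagonal, since it differs from the corresponding diagonal block at most in its $(1,1)$ entry. Fix one small $\delta$ that serves all the pivots, and write $\Lambda=\bigoplus_jt^j\Lambda_j$.

For each $j$ and $\mu\in\Sigma_\delta$, divide block row $l$ of $t^j\mu I-\Lambda G$ by $t^{\min(l,j)}$ and take the determinant. This gives $4m$ polynomials in $t$ and the entries of the $\Lambda_j$. At $t=0$ they equal

$$\mu^{4(m-1-j)}\Big(\prod_{l<j}\det(\Lambda_lG_l)\Big)\det(\mu I-\Lambda_jG_j).$$

At the solutions of (11) for the pivots, these polynomials vanish, and their Jacobian is block diagonal and nonsingular. The implicit function theorem gives a positive common zero for all small $t>0$. For small $t$ the numbers $t^j\mu$ are distinct, so they form the whole spectrum of $\Lambda G$. $\square$

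**Lemma 15.** *Every history of length $N=4pq$ of an equation of type $(1,0)$ satisfies*

$$4\zeta_N^2\le\sum_k\zeta_k^2,\qquad 4\rho_1^{-2}\le\sum_k\rho_k^{-2}. \tag{12}$$

*In particular, $e_{4pq-1}\le1/2$ for every consistent equation of this type.*

*Proof.* By Lemma 6, $\mathcal M$ and $J=J(\rho,\zeta)$ have the same $N$ eigenvalues, so $\mathcal M$ is invertible. Hence $H_1+H_2$ and $K_1+K_2$ in (8) are positive definite, and each pair can be made real diagonal by a simultaneous congruence. Thus $\mathcal M=\mathcal U\mathcal D\mathcal U^*$, where $\mathcal U(R)=URV$ with $U,V$ invertible, and $\mathcal D$ multiplies the $(a,b)$ entry by a number $d_{ab}>0$. It follows that

$$\mathcal M^{-1}=\sum_{a,b}d_{ab}^{-1}\Phi_{ab}\Phi_{ab}^*,\qquad \Phi_{ab}(r)=U^{-H}E_{ab}\,r\,V^{-H}\quad(r\in\mathbb H).$$

The quaternion modulus is multiplicative, so each $\Phi_{ab}$ is a multiple of an isometry. Each summand is therefore a positive multiple of an orthogonal projection of rank four. The triangle inequality gives

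$$4\|J^{-1}\|_2\le\operatorname{tr}J^{-1}.$$

The matrix $L^{-1}$ from (2) has entries $\zeta_k/\rho_l$ for $k\ge l$ and zero otherwise. Hence $\operatorname{tr}J^{-1}\le(\sum\zeta_k^2)(\sum\rho_k^{-2})$. Its last row and first column give

$$\|J^{-1}\|_2\ge\zeta_N^2\sum\rho_k^{-2},\qquad \|J^{-1}\|_2\ge\rho_1^{-2}\sum\zeta_k^2.$$

This proves (12). The first inequality in (12) says $e_{N-1}\le1/2$, and a shorter run has $e_{4pq-1}=0$. $\square$

Since $\beta_{4pq-1}(\kappa)\to1$ as $\kappa\to\infty$, Lemma 15 shows that type $(1,0)$ must be excluded from Theorem 8 for all $p$ and $q$.

**Theorem 16.** *Let $n\ge2\max(p,q)$. The following are equivalent.*

*(a) $(u,v)\ne(1,0)$.*

*(b) Every positive $\rho\in\mathbb R^{4pq}$ occurs in the history of some equation of type $(u,v)$.*

*(c) Every positive $\zeta\in\mathbb R^{4pq}$ occurs in the history of some equation of type $(u,v)$.*

*Proof.* By Lemma 15, each of (b) and (c) implies (a).

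Assume (a). If $\rho$ is given, put $G=\Delta^T\operatorname{diag}(\rho)^2\Delta$ and regard $\Lambda=\operatorname{diag}(\zeta)^{-2}$ as free. If $\zeta$ is given, put $G=\Delta\operatorname{diag}(\zeta)^{-2}\Delta^T$ and regard $\Lambda=\operatorname{diag}(\rho)^2$ as free. In both cases $J(\rho,\zeta)$ has the spectrum of $\Lambda G$. By Lemma 14, we can make this spectrum equal to $\{t^j\mu:0\le j<pq,\ \mu\in\Sigma_\delta\}$.

This set has the form (4), with all angles equal to a common $\theta$ and

$$h_a=\frac{1+\delta+\delta^2}2\,t^{q(a-1)},\quad g_b=t^{b-1},\quad
\gamma=\frac{1+\delta-\delta^2}{1+\delta+\delta^2},\quad
\cos2\theta=\frac{1-\delta+\delta^2}{1+\delta-\delta^2}.$$

Lemmas 7 and 6 now give (b) and (c). $\square$

Now we prescribe $\rho$ and $\zeta$ together. By Lemma 6, this requires placing a given set of numbers in the spectrum of $\mathcal M$.

**Lemma 17.** *Let $1\le p\le d$, and let $\Sigma$ be a set of at most $pd-\binom p2$ positive numbers. There are real positive definite matrices $W,K$ of order $d$, and numbers $t_1,\dots,t_p>0$, such that*

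$$\Sigma\subseteq\bigcup_{a=1}^p\operatorname{spec}(W+t_aK).$$

*If $4\mid d$, the same holds with matrices of order $d+4$ such that every eigenvalue of $W$ has multiplicity four.*

*Proof.* Enlarge $\Sigma$ to have exactly $pd-\binom p2$ elements. List the pairs $(m,l)$ with $d-p<m\le d$ and $1\le l\le m$ in order of increasing $l-m/2$, breaking ties arbitrarily. Assign the elements of $\Sigma$ to them in increasing order. The resulting array $\sigma$ is strictly interlacing:

$$\sigma_{m,l}<\sigma_{m-1,l}<\sigma_{m,l+1}.$$

Let $\mathcal C$ be a closed cube centered at $\sigma$, so small that every array in it is positive and strictly interlacing.

We use the classical converse of Cauchy interlacing [15]. If $\alpha_1<\alpha'_1<\alpha_2<\dots<\alpha'_{m-1}<\alpha_m$, then

$$\begin{bmatrix}\operatorname{diag}(\alpha')&y\\y^T&\sum\alpha_j-\sum\alpha'_j\end{bmatrix},\qquad
y_l=\left(-\frac{\prod_j(\alpha'_l-\alpha_j)}{\prod_{j\ne l}(\alpha'_l-\alpha'_j)}\right)^{1/2}, \tag{13}$$

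has the eigenvalues $\alpha_j$. Its eigenvectors have entries $y_l/(\alpha_j-\alpha'_l)$ followed by $1$, and so they depend continuously on the data.

For $x\in\mathcal C$, start with the diagonal matrix of the shortest row of $x$ and apply (13) repeatedly in the current orthonormal eigenbasis. This gives a positive definite matrix $W(x)$ of order $d$, continuous in $x$. For $d-p<m\le d$, its leading principal submatrix $W_m(x)$ has the eigenvalues $x_{m,1},\dots,x_{m,m}$.

For the second assertion we enlarge $W(x)$. After shrinking $\mathcal C$, choose $0<w_0<\dots<w_{d/4}$ such that $w_{l-1}<x_{d,4l-3}$ and $x_{d,4l}<w_l$ for all $x\in\mathcal C$ and $1\le l\le d/4$. Split the eigenvalues $x_{d,j}$ into four classes according to $j$ modulo $4$. Each class strictly interlaces the $w_l$. In the eigenbasis of $W(x)$, border each class by its own row and column as in (13). The enlarged matrix, still denoted $W(x)$, is continuous in $x$ and has the same submatrices $W_m(x)$. Its eigenvalues are the $w_l$, each with multiplicity four.

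In either case, let $0<\epsilon<1$ and $K=\operatorname{diag}(\epsilon^{-2},\epsilon^{-4},\dots)$. Let $f_{m,l}(x)$ be the $l$th smallest eigenvalue of $W(x)+\epsilon^{2m+1}K$. The first $m$ diagonal entries of $\epsilon^{2m+1}K$ are at most $\epsilon$, and the others are at least $1/\epsilon$. Cauchy interlacing gives $f_{m,l}(x)\le x_{m,l}+\epsilon$.

Put $c=\max_{\mathcal C}\|W(x)\|_2$. Bounding the off-diagonal block by means of $2c\|y\|\|z\|\le\epsilon^{1/2}\|y\|^2+c^2\epsilon^{-1/2}\|z\|^2$ gives

$$W(x)+\epsilon^{2m+1}K\ \succeq\ \big(W_m(x)-\epsilon^{1/2}I\big)\oplus\big(\epsilon^{-1}-c-c^2\epsilon^{-1/2}\big)I.$$

Hence, for small $\epsilon$, we have $|f_{m,l}(x)-x_{m,l}|\le\epsilon^{1/2}$ throughout $\mathcal C$, and the continuous map $x\mapsto\sigma+x-f(x)$ sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $x$, where $f(x)=\sigma$. Take $W=W(x)$, and let the $t_a$ be the $p$ numbers $\epsilon^{2m+1}$. $\square$

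**Theorem 18.** *Let $p\le q$. Every pair of positive vectors $\rho,\zeta\in\mathbb R^N$ is the history of an equation of type $(u,v)$ in each of the following cases:*

*(a) $u\ge1$, $n\ge2q$ and $N\le pq-\binom p2$;*

*(b) $v\ge1$, $n\ge8q$ and $N\le4p(q-1)-\binom p2$.*

*Proof.* By Lemma 6, it suffices to include $\Sigma=\operatorname{spec}J(\rho,\zeta)$ in the spectrum of $\mathcal M$. We use a single term in each case.

(a) Apply Lemma 17 with $d=q$. In Lemma 10, take $H_1=I$, $H_2=\operatorname{diag}(t_a)$, $K_1=W$ and $K_2=K$. Then $\mathcal M$ multiplies row $a$ by $W+t_aK$.

(b) We may assume $q\ge2$. Apply the second part of Lemma 17 with $d=4(q-1)$, so that $W$ and $K$ have order $4q$. Let $V$ be the diagonal matrix of the square roots of the $q$ distinct eigenvalues of $W$. Choose a real orthonormal basis $r_1,\dots,r_{4q}$ of $\mathbb H^{1\times q}$ in which $r\mapsto rV$ has the matrix $W^{1/2}$.

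Put $D_0=\frac12[I_q,\mathbf iI_q,\mathbf jI_q,\mathbf kI_q]^T$ and $\psi(r)=(rD_0^H)^T$. The identity

$$\frac14\sum_{\mu\in\{1,\mathbf i,\mathbf j,\mathbf k\}}\mu z\bar\mu=\operatorname{Re}z$$

gives $\psi(r)^H\psi(r')=\langle r,r'\rangle$. Hence $U=[\psi(r_1),\dots,\psi(r_{4q})]$ is a unitary quaternion matrix, and $U^H\psi(r)$ is the real coordinate vector of $r$.

Choose $\eta>0$ with $\eta K\preceq W$. Put $\Theta=2\eta W^{-1/2}KW^{-1/2}-I$, so that $\|\Theta\|_2\le1$, and let $\Theta'=(I-\Theta^2)^{1/2}$. Define

$$P=\begin{bmatrix}U\Theta U^H&U\Theta'\\\Theta'U^H&-\Theta\end{bmatrix}\oplus I,\qquad Q=I_p\oplus(-I),$$

$$C=\big[\operatorname{diag}\big(\sqrt{1+t_a/\eta}\big),\ I_p,\ 0\big],\qquad D=\begin{bmatrix}D_0V\\0\end{bmatrix}.$$

Both $P$ and $Q$ are generalized reflections. A matrix with columns $x_1,\dots,x_n$ is reflexive exactly when its first $p$ columns lie in the range of $P_+$ and the others lie in the range of $P_-$. Row $a$ of $CX^TD$ is

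$$\sqrt{1+t_a/\eta}\;x_a^TD+x_{p+a}^TD.$$

The adjoint of $x\mapsto x^TD$ sends $r$ to $\psi(rV)$ padded with zeros. Therefore $\mathcal M$ acts on the rows separately, and on row $a$ it has the real matrix

$$\Big(1+\frac{t_a}\eta\Big)W^{1/2}\frac{I+\Theta}2W^{1/2}+W^{1/2}\frac{I-\Theta}2W^{1/2}=W+t_aK.$$

Its spectrum thus contains $\Sigma$. $\square$

For $p=q$, part (b) allows $N=\frac72q(q-1)$, which is asymptotically seven eighths of the maximal length $4pq$. The fraction tends to $1$ as $q/p\to\infty$.

## 5. Examples

Both examples are instances of Theorem 8, and their values follow from its proof.

*Example 19.* Let $p=q=1$, $n=2$, $m=3$ and $\kappa=3$. Up to a scaling of $F$, the equation is

$$\frac1{\sqrt2}\begin{bmatrix}1&\mathbf i\end{bmatrix}X^T\begin{bmatrix}1\\\mathbf j\end{bmatrix}=1+\sqrt2\,\mathbf i+\sqrt2\,\mathbf j+\mathbf k,$$

with

$$P=\frac15\begin{bmatrix}2\sqrt3&3\mathbf i+2\mathbf j\\-3\mathbf i-2\mathbf j&-2\sqrt3\end{bmatrix},\qquad
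Q=\frac12\begin{bmatrix}-1&\sqrt3\,\mathbf i\\-\sqrt3\,\mathbf i&1\end{bmatrix}.$$

In the basis $1,\mathbf i,\mathbf j,\mathbf k$, we have $\mathcal M=\frac15\operatorname{diag}(1,3,7,9)$. The relative errors are

$$e_1=\frac45\sqrt{\frac{17}{26}},\qquad e_2=\frac8{17}\sqrt{\frac{17}{26}},\qquad e_3=\frac{16}{65},\qquad e_4=0.$$

By Theorem 12, every consistent reflexive equation $AXB=F$ of this size is solved in one step.

*Example 20.* Let $p=q=2$ and $n=4$, the sizes used in the experiments of [4]. In the type $(0,1)$ construction, take

$$\kappa=100,\qquad(\theta_1,\theta_2)=\Big(\frac{3\pi}{30},\frac{11\pi}{30}\Big),\qquad(\phi_1,\phi_2)=\Big(\frac{\pi}{30},\frac{3\pi}{30}\Big).$$

Algorithm 3 takes all $16$ steps, and $e_{15}=1/\cosh(15\ln(101/99))>0.95$. For $AXB=F$ of the same size, four steps always suffice.

## 6. Conclusions

For $n\ge2\max(p,q)$, the bound $4pq$ of Li and Wang can be lowered exactly when the equation is $AXB=F$ and $\min(p,q)\le3$. For every other type, neither that bound nor the Chebyshev bound before termination can be improved, and either convergence sequence can be prescribed throughout. A single transposed term already produces this behavior.

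The lower bounds concern Algorithm 3 and methods that search the same Krylov spaces, not arbitrary solvers. We have not determined the step count for $n<2\max(p,q)$, the exact worst-case error for type $(1,0)$, or the greatest length for which both sequences can be prescribed together.
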